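# Sampling Mixed-Hölder matrices without knowing their organization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavish and Coifman proved that a matrix which is Mixed-Hölder of order $\alpha$ with respect to two given balanced partition trees can be reconstructed from $m$ entries with error $m^{-\alpha}$, up to logarithms. We remove the assumption that the trees are given. For noiseless $N\times N$ matrices with known smoothness and balance parameters, $4N\le m\le c_0N^2$ and $1\le p\le\infty$, we show that the least worst-case expected $L_p$ error of a randomized adaptive scheme is

$$m^{-\alpha}+(N/m)^{2\alpha+1/p}+m^{-\alpha/2-1/p}$$

up to a power of $\log N$. For $p=2$, $\alpha<1$ and $m\ge N^{5/3}$, the error is within a constant factor of the best possible with known dyadic trees. In $L_\infty$ at least half of the exponent is lost, and a polynomial-time scheme is optimal up to a factor $\log^\alpha N$. Our schemes for finite $p$ use exhaustive search. We also find the rate of non-adaptive sampling, up to logarithms.

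## 1. Introduction

This paper is about recovering a matrix from few entries, knowing only that its rows and columns can be organized so that it becomes smooth. Gavish and Coifman [8] formalized such an organization as a pair of partition trees with respect to which the matrix is Mixed-Hölder. Their sampling theorem [8, Theorem 6] reconstructs the matrix from $m$ entries on a sparse grid, with uniform error $m^{-\alpha}$ up to logarithms.

Both the grid and the reconstruction are defined by the trees. The procedures proposed in [8] for finding the trees are heuristic, and they start from the whole matrix, which is what sampling is meant to avoid. We prove a sampling theorem that needs only the existence of the trees, and show that it is optimal up to logarithms. Two lines of earlier work bear on this question.

### 1.1. Matrix sampling in data analysis

The geometry of a data matrix is usually hidden. Completion under hidden structure has been studied through least squares over row and column clusterings [7] and through nearest neighbors [5, 14, 17]. These works concern noisy entries whose positions the observer does not choose, under block or latent factor models. Here the entries are exact, the observer chooses them, and mixed smoothness determines the rate. For Mixed-Hölder matrices, Ankenman and Leeb [2] developed denoising and decomposition results with the trees given.

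### 1.2. Matrix sampling in numerical analysis

With known geometry, the exponent $\alpha$ cannot be improved, and recent progress concerns logarithms. On the torus, sparse grids have optimal order in $L_\infty$ among prescribed linear measurements [12]. For mixed Sobolev classes they can be improved in $L_p$ [4, 11]. Marshall [15] replaced the grid by random samples. All of these results use the coordinates of the sample points.

Cross approximation [9] needs no coordinates, but from $m$ entries it returns a matrix of rank $O(m/N)$. Such a matrix cannot in general have $L_2$ error of smaller order than $(N/m)^{2\alpha}$. To see this, blow up a $K\times K$ Hadamard matrix into equal dyadic blocks and multiply it by $K^{-2\alpha}/4$. The result is Mixed-Hölder and has $K$ equal nonzero singular values. Our $L_2$ bound goes below this barrier.

### 1.3. Overview and main results

Let $X$ and $Y$ be the row and column sets, each of size $N$. We write $|\cdot|$ for normalized counting measure, which also defines the $L_p$ norms. Fix $0<\alpha\le1$ and $0<b\le1/3$.

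A *partition tree* on $X$ is a nested sequence of partitions running from $\{X\}$ to the singletons. Their members are *folders*. The tree is *$b$-balanced* if each folder has at least $b$ times the measure of its parent. For $x\ne x'$, the distance $\rho_X(x,x')$ is the measure of the smallest folder containing both points. Put

$$\Delta(x,x';y,y')=M(x,y)-M(x',y)-M(x,y')+M(x',y').$$

**Definition 1.** The class $\mathcal M$ consists of the real matrices $M$ for which there exist $b$-balanced trees on $X$ and $Y$ with

$$|\Delta(x,x';y,y')|\le\rho_X(x,x')^\alpha\rho_Y(y,y')^\alpha\quad\text{for all }x,x',y,y'.\tag{1}$$

A *scheme* is a randomized algorithm that reads at most $m$ entries, each chosen in the light of the earlier ones, and returns a matrix $\widehat M$. It may depend on $\alpha,b,p$, but it is not given the trees. Set

$$e_p(m)=\inf_{\text{schemes}}\ \sup_{M\in\mathcal M}\mathbb E\|M-\widehat M\|_p .$$

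Define $e_p^{\rm non}(m)$ in the same way for schemes that choose all positions before reading.

Implied constants depend only on $\alpha,b,p$. Throughout, $4N\le m\le c_0N^2$, where $c_0>0$ is a small absolute constant, and

$$W=m^{-\alpha}\log^{\alpha+1/2}(N^2/m),\qquad R_p=(N/m)^{2\alpha+1/p}+m^{-\alpha/2-1/p}.$$

**Theorem 1.** *For $4N\le m\le c_0N^2$ and $1\le p\le\infty$,*

$$W+R_p\ \lesssim\ e_p(m)\ \lesssim\ W+R_p\log^{13}N .$$

*For $p=\infty$, a polynomial-time scheme achieves*

$$\sup_{M\in\mathcal M}\mathbb E\|M-\widehat M\|_\infty\lesssim (N/m)^{2\alpha}+m^{-\alpha/2}\log^\alpha N.\tag{2}$$

*If $N$ is a power of two, the lower bound $W$ holds even when the trees are dyadic and are given to the scheme.*

Within this range of $m$, the theorem has three consequences.

1. If $\alpha p<2$ and $m\ge N^{\gamma}$ for a fixed $\gamma>(2\alpha p+1)/(\alpha p+1)$, then $e_p(m)\asymp W$, with constants depending also on $\gamma$. Not knowing the trees then costs only a constant factor. This covers $p=2$, $\alpha<1$, $m\ge N^{5/3}$.
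2. In $L_\infty$, no scheme has error of smaller order than $m^{-\alpha/2}$. So the uniform rate of [8, Theorem 6] does require the trees.
3. If $m\le N^{4/3}\log^{-2/3}N$, then $e_\infty(m)\asymp(N/m)^{2\alpha}$.

The exponent $2\alpha$ depends on adaptivity.

**Theorem 2.** *For the same $m$ and $p$,*

$$W+(N/m)^{\alpha+1/p}\ \lesssim\ e_p^{\rm non}(m)\ \lesssim\ W+(N\log N/m)^{\alpha+1/p}.$$

In §2 and §3 we collect the basic tools, and in §4 we prove (2). In §5 we go below the uniform barrier $m^{-\alpha/2}$ outside a small set of entries. This is the main step toward the $L_p$ upper bounds of §6. The lower bounds are proved in §7.

## 2. Basics I: Cells, normalization and landmarks

In §2–§6 we fix $M\in\mathcal M$ and a pair of trees satisfying (1). These trees appear only in the analysis.

### 2.1. Cells

For $0<t\le1$, the condition $\rho_X(x,x')\le t$ is an equivalence relation. We call its classes *$t$-cells*. Each is a folder, and either equals $X$ or has a parent of measure greater than $t$. Thus each $t$-cell has measure at least $bt$, and there are at most $1/(bt)$ of them. The same holds in $Y$.

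### 2.2. Normalization

As in [8], we first read one row $x_0$ and one column $y_0$, and replace $M(x,y)$ by $\Delta(x,x_0;y,y_0)$. This uses at most $m/2$ entries, subtracts a known matrix, and leaves $\Delta$ unchanged. Now $M$ vanishes on that row and column, so (1) gives

$$|M|\le1,\quad |M(x,y)-M(x',y)|\le\rho_X(x,x')^\alpha,\quad |M(x,y)-M(x,y')|\le\rho_Y(y,y')^\alpha.\tag{3}$$

To *clip* a number to an interval is to replace it by the nearest point of that interval. We always clip the final output to $[-1,1]$. All the upper bounds in Theorems 1 and 2 are at least $N^{-2}$. We may therefore ignore events of probability $O(N^{-2})$ and assume that $N$ is large.

### 2.3. Landmarks

*Landmarks at scale $\sigma$* are sets $A\subset X$ and $B\subset Y$, each obtained from $\lceil 4\log N/(b\sigma)\rceil$ independent uniform draws. A given $\sigma$-cell is missed with probability at most $N^{-4}$, so all are hit with probability at least $1-2N^{-3}$.

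On this event, let $\bar x\in A$ and $\bar y\in B$ denote landmarks in the $\sigma$-cells of $x$ and $y$. The scheme does not know the maps $x\mapsto\bar x$ and $y\mapsto\bar y$.

## 3. Basics II: Elimination and witnesses

### 3.1. Identifying a vector from few coordinates

**Definition 2.** Let $V$ be finite. A set $\mathcal C\subset\mathbb R^V$ is *$(K,\eta)$-simple* if $\mathcal C$ and $V$ can each be split into at most $K$ classes so that

$$|(f-f')(v)-(f-f')(v')|\le\eta$$

whenever $f,f'$ share a class and $v,v'$ share a class.

The following *elimination procedure* reads coordinates of an unknown vector $f$. Call a member of $\mathcal C$ *alive* if it agrees with $f$ on the coordinates read so far. While two alive members differ by more than $2\eta$ at some coordinate, read that coordinate. Stop in any case after $2K$ readings.

Querying where hypotheses disagree is a standard idea in active learning [3]. Note that the procedure does not use the classes.

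**Lemma 1.** *If $\mathcal C$ is $(K,\eta)$-simple and $f\in\mathcal C$, then every member alive at the end is within $2\eta$ of $f$ in every coordinate.*

*Proof.* Otherwise the procedure could make $2K+1$ readings $v_1,\dots,v_{2K+1}$. For each $t$, choose $f_t$ alive before step $t$ with $|f_t(v_t)-f(v_t)|>\eta$.

For at most $K$ indices $t$ is $v_t$ the first coordinate read in its class. For at most $K$ indices is $f_t$ the last vector chosen in its class. Hence there are $s<t<u$ such that $v_s,v_t$ share a class and $f_t,f_u$ share a class.

Now $f_u=f$ at $v_s$ and $v_t$, and $f_t=f$ at $v_s$. Therefore

$$|(f_t-f_u)(v_t)-(f_t-f_u)(v_s)|=|f_t(v_t)-f(v_t)|>\eta,$$

a contradiction. ∎

### 3.2. Replacing a partition by a few functions

Put $g=2\lceil\log_2N\rceil$. The next proof adapts the girth argument for greedy spanners [1].

**Lemma 2.** *Let a set $V$ of size at most $N$ be split into at most $r$ classes. Let $\mathcal W$ be a family of functions on $V$, each oscillating by at most $\delta$ on every class. There is $\mathcal W_0\subset\mathcal W$ with fewer than $2r$ members such that, for all $v,v'$,*

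$$|w(v)-w(v')|\le2\delta\ \ \forall w\in\mathcal W_0\quad\Longrightarrow\quad |w(v)-w(v')|\le3g\delta\ \ \forall w\in\mathcal W.$$

*Proof.* Start with $\mathcal W_0$ empty. While the implication fails, choose a violating triple $(w_t,v_t,v_t')$, add $w_t$ to $\mathcal W_0$, and draw an edge between the classes of $v_t$ and $v_t'$.

After $2r$ steps this multigraph would have a cycle of length at most $g$, where loops and double edges count as cycles. Indeed, if it is simple, repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree at least three. Without such a cycle, that graph would have more than $2^{g/2}\ge N$ vertices.

Let $t$ be the earliest edge of the cycle. The function $w_t$ changes by at most $2\delta$ across each later edge, and by at most $\delta$ within each class. Going around the cycle gives $|w_t(v_t)-w_t(v_t')|\le3g\delta$, contrary to the choice of the triple. ∎

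## 4. Sampling in $L_\infty$

**Theorem 3.** *For $0<\tau\le1$, there is a scheme that reads $O(N\tau^{-1/2}+\tau^{-2}\log^2N)$ entries, runs in time polynomial in $N$ and $1/\tau$, and achieves $\|M-\widehat M\|_\infty\le22\tau^\alpha$ with probability at least $1-2N^{-3}$.*

*Proof.* Put $\delta=\tau^\alpha$ and $K=\lceil1/(b\sqrt\tau)\rceil$. Draw landmarks at scale $\tau$, suppose that they hit all $\tau$-cells, and read $A\times B$.

Let $\mathcal C\subset\mathbb R^B$ be the union of the closed sup-norm balls of radius $\delta$ centered at $M(a,\cdot)|_B$, for $a\in A$. By (3), it contains the restriction of every row. Classify each member of $\mathcal C$ by the $\sqrt\tau$-cell of one such $a$, and classify $B$ by $\sqrt\tau$-cells. By (1), $\mathcal C$ is $(K,5\delta)$-simple.

Run elimination on each row $x$, and let $x^\circ\in A$ index a ball containing an alive member. The vector equal to $M(x,\cdot)$ on the coordinates read, and to $M(x^\circ,\cdot)$ elsewhere, is alive. So Lemma 1 gives

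$$|M(x,v)-M(x^\circ,v)|\le10\delta\qquad(v\in B).$$

By (3), the two rows differ by at most $12\delta$ on all of $Y$. In the same way, find for each column $y$ a landmark $y^\circ$ with $|M(a,y)-M(a,y^\circ)|\le10\delta$ for all $a\in A$. Then $\widehat M(x,y)=M(x^\circ,y^\circ)$ has error at most $22\delta$.

At most $\#A\,\#B+4NK$ entries are read. To run elimination, keep the centers that are within $\delta$ of the readings, and look for an unread coordinate where two of them differ by more than $8\delta$. This takes polynomial time. ∎

Taking $\tau=C\big((N/m)^2+m^{-1/2}\log N\big)$ with $C$ large proves (2). If this $\tau$ exceeds $1$, the output $0$ suffices.

## 5. Decomposition of the error

At precisions finer than those of §4, we split the error into a uniformly small part and a part with small support.

**Theorem 4.** *Let $N\le n\le N^2$ and $(N/n)^2\le\tau\le n^{-1/2}$. There is a scheme that reads $O(n\log^2N)$ entries and returns $H$ such that, with probability $1-O(N^{-3})$,*

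$$\big|\{|H-M|>C\tau^\alpha\log N\}\big|\ \lesssim\ n^{-3/2}\tau^{-1}\log^2N .$$

The proof occupies this section. Put $\sigma=n^{-1/2}$. The hypotheses give $\sigma\le\sqrt\tau\le\tau/\sigma\le1$. We call the $(\tau/\sigma)$-cells *coarse*, and set

$$\delta=\tau^\alpha,\quad\Lambda=3g\delta,\quad\eta=\delta+2\Lambda,\quad r=\Big\lceil\frac{\sigma}{b\tau}\Big\rceil,\quad K=\Big\lceil\frac1{b\sqrt\tau}\Big\rceil .$$

Each of $X$ and $Y$ has at most $r$ coarse cells, and $r\le K\lesssim n/N$.

Draw landmarks at scale $\sigma$ and read $A\times B$. From now on $A$ and $B$ are fixed and hit all $\sigma$-cells. By (1),

$$|\Delta(x,\bar x;y,y')|\le\delta\quad\text{if }y,y'\text{ share a coarse cell},\tag{4}$$

and likewise with rows and columns exchanged.

### 5.1. Predictors with short descriptions

**Definition 3.** A *key* $P$ consists of sets $P_X\subset X\times A$ and $P_Y\subset Y\times B$, each of size at most $2r$. It defines pseudometrics on $Y$ and $X$ by

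$$d_P(y,y')=\max_{(u,a)\in P_X}|\Delta(u,a;y,y')|,\qquad d_P(x,x')=\max_{(u,v)\in P_Y}|\Delta(x,x';u,v)|.$$

An empty maximum is zero. The key is *based in* $Z\subset X\times Y$ if the first member of each of its pairs is a row or column through an entry of $Z$.

The set $\mathcal P$ of all keys satisfies $\log\#\mathcal P\lesssim r\log N$. To each key we attach a matrix $h_P$. Let

$$\mathcal L_P=\{w\in\mathbb R^B:\ |w(v)-w(v')|\le\Lambda\text{ whenever }d_P(v,v')\le2\delta\},$$

$$\mathcal C_{P,x}=\{M(a,\cdot)|_B+w:\ a\in A,\ d_P(x,a)\le\delta,\ w\in\mathcal L_P\}.$$

Run elimination on $M(x,\cdot)|_B$ with the set $\mathcal C_{P,x}$ and parameters $K,\eta$. Choose an alive member $f_x$ and a representation $f_x=M(x^\circ,\cdot)|_B+w$ as in the definition of $\mathcal C_{P,x}$. The transposed construction gives, for each column $y$, a vector $f^y\in\mathbb R^A$ and a landmark $y^\circ\in B$. Define

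$$h_P(x,y)=f_x(y^\circ)+f^y(x^\circ)-M(x^\circ,y^\circ),$$

or $h_P(x,y)=0$ if either run leaves nothing alive. This is the three-point prediction of [8, Definition 1], with two of the values estimated. All choices are made by fixed rules, so $h_P$ is determined by $M,A,B,P$.

Two facts follow from the construction.

**(a)** To compute all of $h_P$, it suffices to read the rows and columns named in $P$, and $2K$ more entries in each row and column. This costs $O(NK)$ entries.

**(b)** Once the rows and columns through $Z$ have been read, $h_P|_Z$ can be computed for every key based in $Z$ without further reading.

Call a matrix *accurate* at an entry if it differs from $M$ there by at most $9\eta$. Note that $9\eta\lesssim\tau^\alpha\log N$.

**Lemma 3.** *For every $Z\subset X\times Y$, some key $P$ based in $Z$ has $h_P$ accurate throughout $Z$.*

*Proof.* By (4), Lemma 2 applies to the coarse cells in $B$ and the functions $(M(x,\cdot)-M(\bar x,\cdot))|_B$, where $x$ runs over the rows through $Z$. Let $P_X$ consist of the pairs $(x,\bar x)$ that it selects. Define $P_Y$ symmetrically. For $(x,y)\in Z$, $v,v'\in B$ and $a,a'\in A$, we get

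$$\begin{aligned}d_P(v,v')\le2\delta&\ \Longrightarrow\ |\Delta(x,\bar x;v,v')|\le\Lambda,\\ d_P(a,a')\le2\delta&\ \Longrightarrow\ |\Delta(a,a';y,\bar y)|\le\Lambda.\end{aligned}\tag{5}$$

By (4), every coarse cell has $d_P$-diameter at most $\delta$. In particular $d_P(x,\bar x)\le\delta$, and (5) shows that $M(x,\cdot)|_B\in\mathcal C_{P,x}$.

Members of $\mathcal L_P$ oscillate by at most $\Lambda$ on coarse cells, and hence on $\sqrt\tau$-cells. Classifying by $\sqrt\tau$-cells as in §4 shows that $\mathcal C_{P,x}$ is $(K,\eta)$-simple. By Lemma 1, $f_x$ is within $2\eta$ of $M(x,\cdot)|_B$. Similarly $f^y$ is within $2\eta$ of $M(\cdot,y)|_A$. Thus

$$|h_P(x,y)-M(x,y)|\le4\eta+|\Delta(x,x^\circ;y,y^\circ)|.$$

The triangle inequality gives $d_P(\bar x,x^\circ)\le2\delta$ and $d_P(\bar y,y^\circ)\le2\delta$. Now write

$$\Delta(x,x^\circ;y,y^\circ)=\Delta(x,x^\circ;\bar y,y^\circ)+\Delta(x,\bar x;y,\bar y)+\Delta(\bar x,x^\circ;y,\bar y).$$

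On $B$, the difference $M(x,\cdot)-M(x^\circ,\cdot)$ is within $2\eta$ of a member of $\mathcal L_P$. So the first term is at most $\Lambda+4\eta$ in absolute value. The second is at most $\delta$ by (4), and the third is at most $\Lambda$ by (5). The total error is at most $8\eta+\delta+2\Lambda=9\eta$. ∎

### 5.2. Combining the predictors

We now use boosting followed by a count of the possible outputs, as in sample compression [6, 16].

*Proof of Theorem 4.* Read a list $S$ of $n$ independent uniform entries, and give each weight $1$. Let $T$ be the least odd integer greater than $8\log N$. Repeat the following steps for $t=1,\dots,T$.

1. Draw a list $Z_t$ of $z=\lceil10(\log\#\mathcal P+4\log N)\rceil$ members of $S$, independently and in proportion to the weights. Read the rows and columns through them.
2. By Lemma 3 and (b), find a key $P_t$ whose predictor is accurate on $Z_t$. Compute all of $h_{P_t}$.
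3. Double the weight of each member of $S$ at which $h_{P_t}$ is inaccurate.

Return the entrywise median $H$ of $h_{P_1},\dots,h_{P_T}$. (If the landmarks miss a cell and no key is found, return $0$.) By (a), the number of entries read is

$$O\big(\sigma^{-2}\log^2N+n+TN(z+K)\big)=O(n\log^2N).$$

In a given round, consider the predictors that are inaccurate on more than a tenth of the weight. The probability that one of them is accurate on $Z_t$ is at most $\#\mathcal P\,e^{-z/10}\le N^{-4}$. Outside these $T$ events, the final total weight is at most $n(1.1)^T<2^{T/2}$. No member of $S$ has then been doubled $T/2$ times or more, so $H$ is accurate on $S$.

There are at most $(\#\mathcal P)^T$ possible medians, and this family does not depend on $S$. A fixed matrix that is inaccurate on a set of measure greater than $\mu$ is accurate on $S$ with probability at most $e^{-\mu n}$. Take

$$\mu=\frac{T\log\#\mathcal P+4\log N}{n}\lesssim\frac{r\log^2N}{n}\lesssim n^{-3/2}\tau^{-1}\log^2N .$$

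A union bound completes the proof. ∎

## 6. Sampling in $L_p$

In §6.1–§6.3 we assume $p<\infty$.

### 6.1. One candidate for each tree pair

The next lemma adapts the multilevel Monte Carlo method of [18, 13]. What matters for us is that the sample positions do not depend on the trees.

**Lemma 4.** *From one list of at most $m/8$ independent uniform entries, one can compute a matrix $F_{\mathcal T}$ for every pair $\mathcal T$ of $b$-balanced tree metrics, such that $\mathbb E\|M-F_{\mathcal T}\|_p\lesssim W$ whenever $\mathcal T$ satisfies (1).*

*Proof.* We may assume $p\ge2$. Put $\lambda=\lceil\log_2N\rceil$. For $0\le\ell\le\lambda$, let $\mathsf E_\ell$ average over the $2^{-\ell}$-cells in $x$, so that $\mathsf E_\lambda$ is the identity. Set $\mathsf E_{-1}=0$ and $\mathsf D_\ell=\mathsf E_\ell-\mathsf E_{\ell-1}$. Define $\mathsf D_s'$ in $y$ similarly.

For $0\le j\le2\lambda$, let

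$$\Pi_j=\sum_{\ell+s\le j}\mathsf D_\ell\mathsf D'_s,\qquad\nu_j=2\lambda+1-j,\qquad a_j=2^{-j\alpha}\sqrt{\nu_j}.$$

At most $\nu_j$ pairs $(\ell,s)$ have sum $j$. The kernel $k_j$ of the orthogonal projection $\Pi_j$ therefore satisfies

$$k_j(z,z)\le b^{-2}\sum_{i\le j}2^i\nu_i\le\kappa_j:=4b^{-2}2^j\nu_j .$$

It follows that $|k_j|\le\kappa_j$ and $\int k_j(z,z')^2dz'\le\kappa_j$.

By (1) and (3), $\|\mathsf D_\ell\mathsf D_s'M\|_\infty\le4\cdot2^{-(\ell+s)\alpha}$. For fixed $y$ and $i$, the terms $\mathsf D_\ell\mathsf D'_{i-\ell}M$ with $\ell\ge1$ are martingale differences in $x$. By Azuma's inequality, the terms with $\ell+s=i$ sum to a matrix of $L_p$ norm $O(a_i)$. Summing over $i>j$ gives $\|M-\Pi_jM\|_p\lesssim a_j$.

Set $F_{-1}=0$. At stage $j$, take $n_j=\lceil C\kappa_j\rceil$ fresh uniform entries $z_i$ and put

$$F_j=F_{j-1}+\frac1{n_j}\sum_{i}f(z_i)\,k_j(\cdot,z_i),\qquad f=M-F_{j-1}.$$

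Since $F_{j-1}$ lies in the range of $\Pi_j$, the conditional mean of $F_j$ is $\Pi_jM$.

Rosenthal's inequality bounds the $p$th central absolute moment of an average of $n$ independent copies of $\xi$ by $C_p\big((\mathbb E\xi^2/n)^{p/2}+n^{1-p}\mathbb E|\xi|^p\big)$. Apply it at each entry $z$, and use

$$\Big(\int k_j(z,\cdot)^2f^2\Big)^{p/2}\le\kappa_j^{p/2-1}\int k_j(z,\cdot)^2|f|^p .$$

Integrating in $z$ gives, for $C$ large,

$$\mathbb E\big[\|F_j-\Pi_jM\|_p^p\mid F_{j-1}\big]\le C_p\Big[\Big(\frac{\kappa_j}{n_j}\Big)^{p/2}+\Big(\frac{\kappa_j}{n_j}\Big)^{p-1}\Big]\|f\|_p^p\le4^{-p}\|f\|_p^p .$$

Thus $\epsilon_j=(\mathbb E\|M-F_j\|_p^p)^{1/p}$ satisfies $\epsilon_j\le O(a_j)+\epsilon_{j-1}/4$. Since $\epsilon_{-1}\le1$ and $a_{j-1}\le3a_j$, induction gives $\epsilon_j\lesssim a_j$.

Let $F_{\mathcal T}=F_j$ for the last stage that the budget allows. If $j=2\lambda$, then $a_j\le N^{-2\alpha}\le W$. Otherwise $2^j\nu_j\asymp m$, so $2^{\nu_j}/\nu_j\asymp N^2/m$. Hence $\nu_j\lesssim\log(N^2/m)$, and again $a_j\lesssim W$. ∎

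### 6.2. Choosing a candidate

We choose by empirical risk minimization over all organizations, as is done for clusterings in [7]. Clipping to a preliminary estimate reduces the cost of this choice.

**Lemma 5.** *Let a matrix $G$ and $\theta>0$ be given. Write $F^*$ for a matrix $F$ clipped entrywise to $[G-\theta,G+\theta]$. From at most $m/4$ independent uniform entries, one can compute $\widehat M$ with*

$$\mathbb E\|M-\widehat M\|_p\lesssim W+\|M-M^*\|_p+\theta\,(N\log N/m)^{1/p}.$$

*Proof.* Use half of the entries for Lemma 4. A tree has fewer than $2N$ distinct folders, and its metric is determined by their parent map. So there are at most $(2N)^{4N}$ candidates.

Let $\mu_{\mathcal T}$ be the mean of the $[0,1]$-valued function $|F^*_{\mathcal T}-M^*|^p/(2\theta)^p$. Let $\hat\mu_{\mathcal T}$ be its average over the other half of the entries. By Chernoff's inequality and a union bound, with probability at least $1-N^{-3}$ all candidates satisfy

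$$\hat\mu_{\mathcal T}\le2\mu_{\mathcal T}+\zeta,\qquad\mu_{\mathcal T}\le2\hat\mu_{\mathcal T}+\zeta,\qquad\zeta=CN\log N/m.$$

Return the $F^*_{\mathcal T}$ with least $\hat\mu_{\mathcal T}$. For the true pair $\mathcal T_0$, we get

$$\|\widehat M-M^*\|_p^p\le4\|F^*_{\mathcal T_0}-M^*\|_p^p+3\zeta(2\theta)^p.$$

Clipping is a contraction, so $\|F^*_{\mathcal T_0}-M^*\|_p\le\|F_{\mathcal T_0}-M\|_p$. Now apply Lemma 4. ∎

### 6.3. The upper bound in Theorem 1

Put $n=\lfloor cm/\log^3N\rfloor$ with $c$ small. If $n<N$, then $R_p\log^{13}N\gtrsim1$ and the output $0$ suffices. Otherwise set

$$\tau_0=\max\{(N/n)^2,n^{-1/2}\},\qquad\tau_j=2^{-j}\tau_0,\qquad\delta_j=C\tau_j^\alpha\log N.$$

Let $J=O(\log N)$ be the last index with $\tau_J\ge(N/n)^2$.

Obtain $H_0$ from Theorem 3 with $\tau=\tau_0$. For $1\le j\le J$, obtain $H_j$ from Theorem 4 with $\tau=\tau_j$. This is allowed because $J\ge1$ forces $\tau_0=n^{-1/2}$. These runs read $O(n\log^3N)$ entries, which is at most $m/4$.

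Let $\Omega_j=\{|H_j-M|>\delta_j\}$. With probability $1-O(N^{-2})$, the set $\Omega_0$ is empty and $|\Omega_j|\lesssim n^{-3/2}\tau_j^{-1}\log^2N$ for all $1\le j\le J$.

Put $G_0=H_0$, and let $G_j$ be $H_j$ clipped to $[G_{j-1}-\delta_{j-1},G_{j-1}+\delta_{j-1}]$. Clipping to an interval that contains the true value does not increase the error. By induction, $|G_j-M|\le\delta_j$ outside $\Omega_1\cup\dots\cup\Omega_j$. If $\Omega_j$ is the first of these sets to contain an entry, then at that entry

$$|G_J-M|\le\delta_{j-1}+\sum_{i\ge j-1}\delta_i\lesssim\delta_j .$$

Apply Lemma 5 with $G=G_J$ and $\theta=\delta_J$, using fresh entries. We have $|M-M^*|\lesssim\sum_j\delta_j1_{\Omega_j}$, and so

$$\|M-M^*\|_p\lesssim\log^3N\sum_{j=1}^J\tau_j^\alpha\big(n^{-3/2}/\tau_j\big)^{1/p}.$$

The summand is a monotone function of $\tau_j\in[(N/n)^2,n^{-1/2}]$. At the right endpoint it equals $n^{-\alpha/2-1/p}$. At the left endpoint it is at most $(N/n)^{2\alpha+1/p}$, because $n\le N^2$.

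Since $2\alpha+1/p\le3$, replacing $n$ by $m$ costs at most $O(\log^9N)$. Hence $\|M-M^*\|_p\lesssim R_p\log^{13}N$. Finally, $\tau_J<2(N/n)^2$ gives

$$\theta\,(N\log N/m)^{1/p}\lesssim(N/m)^{2\alpha+1/p}\log^8N .$$

This proves the upper bound for finite $p$. For $p=\infty$ it follows from (2). ∎

### 6.4. The upper bound in Theorem 2

Put $\sigma=CN\log N/m$. If $\sigma>1$, return $0$. Otherwise draw landmarks at scale $\sigma$ and read their rows and columns in full. For $C$ large this uses at most $m/4$ entries.

Let $x^\circ\in A$ be the landmark row closest to row $x$ in the sup norm on $B$, and put $G(x,y)=M(x^\circ,y)$. If all $\sigma$-cells are hit, (3) gives $\|G-M\|_\infty\le3\sigma^\alpha$. This settles $p=\infty$. For finite $p$, apply Lemma 5 with $\theta=3\sigma^\alpha$, so that $M^*=M$. No position depends on the values read. ∎

## 7. Lower bounds

We may assume $N=2^\lambda$. For general $N$, take a power of two $N_0\le N<2N_0$, and duplicate $N-N_0$ rows and columns of an $N_0\times N_0$ example. Dyadic trees become $\frac13$-balanced trees, and dividing the matrix by $4$ restores (1). A scheme for the larger matrix gives one for the smaller, with comparable error.

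In each argument we put a distribution on $\mathcal M$. By conditioning on the random choices of the scheme, it suffices to bound the average error of a deterministic scheme. We use the fact that the indicator of a product of folders $I\times I'$ satisfies (1) after multiplication by $(|I||I'|)^\alpha$.

### 7.1. A hidden rectangle: the term $m^{-\alpha/2-1/p}$

A bump on a square of side $a$ is Mixed-Hölder at height $a^{2\alpha}$. On a suitable background it can have height of order $a^\alpha$, because the trees are free to change with it.

Choose a power of two $a$ with $1/(16\sqrt m)<a\le1/(8\sqrt m)$. Since $c_0$ is small, $a\ge1/N$. Fix $X_0\subset X$ and $Y_0\subset Y$ of measure $1/2-a$, and split their complements into blocks of measure $a$. For a row block $I$ and a column block $I'$, put $h=a^\alpha/6$ and

$$M_{I,I'}=h\,1_{X_0\times Y_0}-h\,1_{I\times I'}.$$

With $U=X_0\cup I$ and $V=Y_0\cup I'$, we have

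$$M_{I,I'}=h\big(1_{U\times V}-1_{I\times V}-1_{U\times I'}\big).$$

There are dyadic trees in which $I,U,I',V$ are folders. In these trees the Mixed-Hölder constant is at most $3h(2/a)^\alpha\le1$. So $M_{I,I'}\in\mathcal M$.

Choose $(I,I')$ uniformly among the at least $1/(4a^2)\ge16m$ possibilities. When run on $h1_{X_0\times Y_0}$, the scheme touches at most $m$ of these rectangles. It returns the same output for all $M_{I,I'}$ whose rectangle is untouched.

These matrices are at mutual distance at least $ha^{2/p}$, so at most one is closer than $ha^{2/p}/2$ to that output. Hence $e_p(m)\gtrsim ha^{2/p}\asymp m^{-\alpha/2-1/p}$.

### 7.2. Hidden labels: the term $(N/m)^{2\alpha+1/p}$

Choose a power of two $K$ with $50m/N\le K<100m/N$, and split $Y$ into equal sets $Y_1,\dots,Y_K$. Let $\ell:X\to\{1,\dots,K\}$ be uniform among the labelings that use every label equally often. Put

$$M(x,y)=h\,1_{Y_{\ell(x)}}(y),\qquad h=K^{-2\alpha}/2 .$$

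This satisfies (1) for dyadic trees that have the label classes and the $Y_j$ as folders.

From $\widehat M$, guess each label by the nearest of the vectors $h1_{Y_j}$ in $L_p(Y)$. Test every guess with one more reading, for at most $2m$ readings in all. If half of the guesses are right, the extended scheme finds nonzero entries in $N/2$ distinct rows.

The times of the first $N/2$ such discoveries determine the run up to the last of them. Indeed, every other answer is either zero or follows from a label already found. These times therefore prescribe the labels of $N/2$ specified rows, an event of probability at most $(2/K)^{N/2}$. So half of the guesses are right with probability at most

$$\binom{2m}{N/2}\Big(\frac2K\Big)^{N/2}\le\Big(\frac{8em}{NK}\Big)^{N/2}\le\frac12 .$$

A row with a wrong guess has error at least $\frac h2(2/K)^{1/p}$. Thus $e_p(m)\gtrsim hK^{-1/p}\asymp(N/m)^{2\alpha+1/p}$.

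### 7.3. Known trees: the term $W$

We use a Gaussian comparison of the kind familiar from [10]. Fix dyadic trees. For $0\le j\le2\lambda-2$, consider the $\pm1$-valued tensor Haar functions $\psi_R$ on the rectangles $R$ of area $2^{-j}$. They come in $\nu=\min(j+1,2\lambda-1-j)$ shapes, and there are $D=\nu2^j$ of them.

Take the least $j$ with $D\ge2m$. Then $D<8m$, and either formula for $\nu$ gives $\nu\gtrsim\log(N^2/m)$. Let

$$M=c\,2^{-j\alpha}\sum_R\xi_R\psi_R,$$

with $\xi$ uniform on $[-1,1]^D$. If $\rho_X\rho_Y=2^{i-j}$, at most $\max(i+1,0)$ shapes contribute to a mixed difference. Each contributes at most $4c2^{-j\alpha}$, so (1) holds for small $c=c(\alpha)$.

Let $\hat\xi$ be any estimate of $\xi$ from the readings. Suppose first that $\xi$ is standard Gaussian. Given the readings, it is standard Gaussian on an affine subspace of dimension at least $D/2$. Bounding the density by its maximum shows that, for small $\epsilon$, the Euclidean distance $|\xi-\hat\xi|$ is at most $\epsilon\sqrt D$ with probability at most $(2e\epsilon^2)^{D/4}$.

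The uniform density on the cube is at most $3^D$ times the Gaussian density. For a small absolute $\epsilon$, the same event therefore has probability at most $1/2$ under the uniform law.

Return to the uniform law, and let $\xi'$ be a conditionally independent copy of $\xi$ given the readings. Taking $\hat\xi$ to be the conditional mean gives $\mathbb E|\xi-\xi'|^2\gtrsim D$. Hence $Q=\sum_R(\xi_R-\xi_R')\psi_R$ satisfies $\mathbb E\|Q\|_2^2\gtrsim\nu$.

Each entry of $\sum_R\xi_R\psi_R$ is a sum of $\nu$ independent bounded centered variables, so $\mathbb E\|Q\|_4^4\lesssim\nu^2$. Hölder's inequality now gives $\mathbb E\|Q\|_1\gtrsim\sqrt\nu$. Since $\xi$ and $\xi'$ lead to the same output,

$$2\,\mathbb E\|M-\widehat M\|_p\ge c\,2^{-j\alpha}\,\mathbb E\|Q\|_1\gtrsim(\nu/m)^\alpha\sqrt\nu\gtrsim W.$$

The trees were fixed throughout this argument. This completes the proof of Theorem 1. ∎

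### 7.4. Non-adaptive schemes

Choose a power of two $K$ with $4m/N\le K<8m/N$, and split $Y$ into equal sets $Y_1,\dots,Y_K$. Group the rows in pairs, and let $F$ contain one independently and uniformly chosen row of each pair. Choose $j$ uniformly and put $M=h1_{F\times Y_j}$, with $h=K^{-\alpha}/2$. Then $M\in\mathcal M$.

There are $NK/2\ge2m$ products of a row pair with one of $Y_1,\dots,Y_K$. A fixed set of $m$ positions misses at least half of them. Given $j$ and the readings, each entry of a missed product inside $X\times Y_j$ is $0$ or $h$ with equal probability. Therefore

$$\mathbb E\int_{X\times Y_j}|M-\widehat M|\ge\frac h{4K}.$$

By Hölder's inequality, $\mathbb E\|M-\widehat M\|_p\ge hK^{-1/p}/4\asymp(N/m)^{\alpha+1/p}$. Together with §7.3, this completes the proof of Theorem 2. ∎

## 8. Conclusion

A Mixed-Hölder matrix can be subsampled without first being organized. For square matrices with balanced trees and exact entries, we have found the optimal error in every $L_p$, up to logarithms. Beyond the error $W$ that is present with known trees, there are two costs: assigning each row and column to its place, and finding small rectangles that a change of trees can conceal.

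Three questions remain open. We have not determined the exact logarithmic factors outside the two ranges noted in §1.3, and the exponent $13$ has not been optimized. Our schemes for finite $p$ search over keys and tree pairs, and we do not know whether their rates can be reached in polynomial time. Finally, we have not treated tensors of higher order.

## References

1. I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares, On sparse spanners of weighted graphs, *Discrete Comput. Geom.* 9 (1993).
2. J. Ankenman, W. Leeb, Mixed Hölder matrix discovery via wavelet shrinkage and Calderón–Zygmund decompositions, *Appl. Comput. Harmon. Anal.* 45 (2018).
3. D. Cohn, L. Atlas, R. Ladner, Improving generalization with active learning, *Machine Learning* 15 (1994).
4. Dinh Dũng, Optimal sampling recovery of functions with mixed smoothness, arXiv:2612.06814.
5. R. Dwivedi et al., Doubly robust nearest neighbors in factor models, arXiv:2211.14297.
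6. Y. Freund, Boosting a weak learning algorithm by majority, *Inform. and Comput.* 121 (1995).
7. C. Gao, Y. Lu, Z. Ma, H. H. Zhou, Optimal estimation and completion of matrices with biclustering structures, arXiv:1512.00150.
8. M. Gavish, R. R. Coifman, Sampling, denoising and compression of matrices by coherent matrix organization, *Appl. Comput. Harmon. Anal.* 33 (2012), 354–369.
9. S. A. Goreinov, E. E. Tyrtyshnikov, N. L. Zamarashkin, A theory of pseudoskeleton approximations, *Linear Algebra Appl.* 261 (1997).
10. S. Heinrich, Lower bounds for the complexity of Monte Carlo function approximation, *J. Complexity* 8 (1992).
11. B. Käßemodel, S. Neumayer, T. Ullrich, Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$, arXiv:2612.04302.
12. B. Käßemodel, K. Pozharska, T. Ullrich, Smolyak is sharp in the uniform norm: Gelfand widths and best hyperbolic cross approximation of mixed Hölder–Zygmund spaces, arXiv:2612.39499.
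13. D. Krieg, Optimal Monte Carlo methods for $L^2$-approximation, *Constr. Approx.* 49 (2019).
14. Y. Li, D. Shah, D. Song, C. L. Yu, Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model, arXiv:1705.04867.
15. N. F. Marshall, Approximating mixed Hölder functions using random samples, arXiv:1810.00823.
16. S. Moran, A. Yehudayoff, Sample compression schemes for VC classes, *J. ACM* 63 (2016).
17. T. Sadhukhan, M. Paul, R. Dwivedi, Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion, arXiv:2411.12965.
18. G. W. Wasilkowski, H. Woźniakowski, The power of standard information for multivariate approximation in the randomized setting, *Math. Comp.* 76 (2007).
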